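\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Rule}{Rule}
\theoremstyle{definition}
\newtheorem{rema}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Checkpoints for the Hanke--Raus rule]{A sharp density criterion for prescribed checkpoints of the Hanke--Raus rule under the tangential cone condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} The Hanke--Raus rule stops the iteratively regularized stochastic gradient descent (IRSGD) without using the noise level, but it needs the full residual at every step. Bajpai, Mittal and Giri suggested computing this residual only at prescribed steps. We determine how sparse such checkpoints can be. Fix step sizes that are bounded above and away from zero and a summable damping sequence, and let $d_n$ be the proportion of checkpoints in $[2^n,2^{n+1})$. Consider all continuously differentiable systems that satisfy the tangential cone condition with some $\eta<1$ and the usual step size restriction, with data obeying the usual noise condition. The mean square distance from the selected iterate to the solution set tends to zero for all of them if and only if $\sum_n d_n^{\theta}=\infty$ for every $\theta\in(0,1)$. Thus gaps of order $\log k$ between checkpoints are safe, and gaps of order $(\log k)^{1+\varepsilon}$ are not. Polynomially growing gaps can fail for arbitrarily small $\eta$. For a single equation with a H\"older continuous derivative and damping $o(1/k)$, we also find the exact polynomial threshold.
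\end{quote}

\section{Introduction}\noindent
We consider a system of nonlinear ill-posed equations
\begin{equation}\label{system}
F_i(u)=y_i^\dagger,\qquad i=0,1,\dots,P-1,
\end{equation}
where $F_i$ maps a subset of a real Hilbert space $U$ into a real Hilbert space $Y_i$. We abbreviate it as $F(u)=y^\dagger$, with values in the product of the $Y_i$. The available data $y^\delta$ have the unknown noise level $\delta=\|y^\delta-y^\dagger\|>0$.

Hanke, Neubauer and Scherzer \cite{HNS} analysed the Landweber iteration for such problems under the tangential cone condition. Scherzer \cite{Sch} added a damping term, and Jin, Zhou and Zou \cite{JZZ} studied stochastic gradient descent (SGD), which uses one random equation per step. Bajpai, Mittal and Giri \cite{BMG} combined the two modifications in the IRSGD method
\begin{equation}\label{irsgd}
u_{k+1}^\delta=u_k^\delta-\omega_kF_{i_k}'(u_k^\delta)^*\bigl(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\bigr)-\lambda_k(u_k^\delta-u_0),\qquad u_0^\delta=u_0,
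\end{equation}
where the $i_k$ are independent and uniform on $\{0,\dots,P-1\}$. Following Hanke and Raus \cite{HR} and Real \cite{Real}, they select the index that minimizes
\begin{equation}\label{psi}
\Psi(k,y^\delta)=(k+a)\|F(u_k^\delta)-y^\delta\|^2,\qquad a\ge1 .
\end{equation}
This choice is also called the heuristic discrepancy principle \cite{HSKR}. The main result of \cite{BMG} is its convergence under a condition on the noise. Some such condition is unavoidable \cite{Bak}.

One step of \eqref{irsgd} involves one equation, whereas one value of \eqref{psi} involves all $P$. For this reason \cite[Remark~2.2]{BMG} suggests computing $\Psi$ at prescribed intervals only. For the discrepancy principle, Jahn and Jin \cite[Remarks~2.2 and~3.1]{JJ} justified intervals of fixed length in the case of finite-dimensional linear problems and decaying step sizes. The rules in \cite{GJ,HJLZ,RSW} work with sampled residuals instead, but they use the noise level.

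We ask for which sets $K$ of \emph{checkpoints} it suffices to minimize $\Psi$ over $K$. Put
\[
d_n=2^{-n}\,\bigl|K\cap[2^n,2^{n+1})\bigr| .
\]
The argument of \cite[Lemma~2.2]{BMG} plays the summability of the squared residuals against the divergence of the harmonic series. It suggests the condition $\sum_nd_n=\infty$, which allows gaps of about $\log k$. For the linear Landweber iteration, in contrast, the residual is monotone and every infinite $K$ will do, for example the powers of two. We show that for the class of operators in \cite{BMG} the first answer can be improved, but only slightly.

\medskip
Our results, under the assumptions of Subsection~\ref{ss:ass}, are the following.
\begin{itemize}
\item The restricted rule converges for all systems if and only if
\begin{equation}\label{criterion}
\sum_{n}d_n^{\theta}=\infty\qquad\text{for every }\theta\in(0,1)
\end{equation}
(Theorem~\ref{thm:main}). No regularity of $K$ is assumed. The criterion is the same for every $P$ and for all step sizes and damping sequences satisfying \eqref{param}.

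\item For cone constants $\eta\le\frac12$, a small constant step size and damping $O(k^{-1-\varepsilon})$, gaps of order $(\log k)^p$ are safe up to a critical exponent $p$ of order $\eta^{-2}$ (Corollary~\ref{cor:eta}).

\item For exact data and damping $O(k^{-3/2})$, the mean square residual of the last iterate decays like a power of $k$, without any source condition. The power can be arbitrarily small, and the order $1/k$ can fail for every $\eta>0$ (Corollaries~\ref{cor:upper} and~\ref{cor:lower}).

\item If the derivatives are H\"older continuous with exponent $\alpha<\frac12$, gaps of order $k^\beta$ can still fail when $\beta>\alpha/(1-\alpha)$. For $P=1$ and damping $o(1/k)$ this threshold is exact (Theorem~\ref{thm:holder}).
\end{itemize}

The proofs borrow several ideas. The comparison of later iterates with an earlier iterate is taken from the last-iterate analysis of Shamir and Zhang \cite{SZ}. The closest residual bound we know is that of Attia, Schliserman, Sherman and Koren \cite{ASSK}, who obtain algebraic rates for constant step sizes when the losses are convex, have Lipschitz gradients and share a minimizer. Our losses need not have the first two properties. Here the comparison shows that the mean square residuals form, up to a damping term, a one-sided $A_1$ weight in the sense of \cite{Saw}, and we use the self-improvement of such weights that goes back to \cite{Muc}. For the counterexamples we design a trajectory and then interpolate an operator, as is done in performance estimation \cite{THG}. The trajectory accumulates contributions from many coordinates, as in the last-iterate lower bound of \cite{HLPR}, but it must do so at all points of an arbitrary sparse set. For this we use Calder\'on--Zygmund stopping intervals and sparse families, cf.\ \cite{LN}.

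\medskip
\textbf{Outline.} Section~\ref{sec:setting} states the assumptions and the rule, and estimates how often the residual can be large. Section~\ref{sec:conv} proves that \eqref{criterion} is sufficient. Section~\ref{sec:counter} constructs the counterexamples and derives the sharp statements. Section~\ref{sec:concl} lists what remains open.

\section{IRSGD with prescribed checkpoints}\label{sec:setting}
Throughout, $P\ge1$ and $a\ge 1$ are fixed, as are deterministic sequences with
\begin{equation}\label{param}
0<\omega\le\omega_k\le\Omega,\qquad 0\le\lambda_k\le\lambda_{\max}<\tfrac12,\qquad\sum_{k}\lambda_k<\infty .
\end{equation}
We set $\bar\Omega=\Omega/(1-\lambda_{\max})$. The set $K\subset\mathbb N_0$ is infinite. The iterates for exact data are denoted by $u_k$, and
\[
r_k=F(u_k)-y^\dagger,\qquad f_k=\E\|r_k\|^2 .
\]

\subsection{Assumptions}\label{ss:ass}
The initial guess is regarded as part of the system.

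\begin{assum}\label{ass:F}
There is an open ball $B$ of radius $R$ that is centred at a solution $\hat u$ of \eqref{system} and contains $u_0$, and the following hold.
\begin{itemize}
\item[(i)] Each $F_i$ is continuously Fr\'echet differentiable on $B$, with $\|F_i'(u)\|\le L$.
\item[(ii)] For some $\eta\in(0,1)$, all $i$ and all $u,v\in B$,
\begin{equation}\label{tcc}
\|F_i(v)-F_i(u)-F_i'(u)(v-u)\|\le\eta\|F_i(v)-F_i(u)\| .
\end{equation}
\item[(iii)] $D:=2(1-\eta)-\bar\Omega L^2>0$.
\end{itemize}
\end{assum}

Condition (iii) follows from the step size condition in \cite[Lemma~2.1]{BMG}, and continuity of $F_i'$ is used in \cite[Lemma~3.2]{BMG}. We write $\mathcal S$ for the set of solutions in $B$, and $k_\infty\le\infty$ for the first index with $u_k^\delta\notin B$.

\begin{assum}[Noise condition]\label{ass:noise}
There is $\varkappa>0$ such that, for every member of the family $\{y^\delta\}$, almost surely $\|F(u_k^\delta)-y^\delta\|\ge\varkappa\delta$ for all $k<k_\infty$.
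\end{assum}

\begin{Rule}[Heuristic, with checkpoints]\label{rule}
Let $k_*$ be the smallest minimizer of $\Psi(k,y^\delta)$ over all $k\in K$ with $k<k_\infty$.
\end{Rule}

We shall see that $k_\infty>\min K$ for small $\delta$. The minimum is then attained, because $\Psi(k,y^\delta)\ge\varkappa^2k\delta^2$. We call $K$ \emph{regularizing} for a system if
\[
\E\bigl[\dist(u_{k_*}^\delta,\mathcal S)^2\bigr]\to0\qquad\text{as }\delta\to0
\]
for every family of data that satisfies Assumption~\ref{ass:noise}. If the solution is unique, this is mean square convergence to it.

\subsection{Analysis of the residuals}
Define
\begin{equation}\label{c12}
(c_1,c_2)=\begin{cases}\bigl(\omega(1-\zeta),\,\Omega\bigr)&\text{if }\zeta:=\eta^2+\bar\Omega L^2<1,\\[2pt]
\bigl(\omega D/2,\,8\Omega/D\bigr)&\text{otherwise,}\end{cases}
\qquad\theta_+=\frac{2(c_2-c_1)}{2c_2-c_1}.
\end{equation}
In both cases $0<c_1<c_2$, so $0<\theta_+<1$. Assumption~\ref{ass:F} is in force until the end of Section~\ref{sec:conv}.

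\begin{lemma}\label{lem:step}
Let $u,v\in B$ and $y_i\in Y_i$. Put $r=F_i(u)-y_i$, $s=F_i(v)-y_i$, $\tilde u=u-\omega_kF_i'(u)^*r$ and $u^+=\tilde u-\lambda_k(u-u_0)$. Then
\begin{align}
\|\tilde u-v\|^2&\le\|u-v\|^2-c_1\|r\|^2+c_2\|s\|^2,\label{step1}\\
\|u^+-v\|^2&\le(1-\lambda_k)\|u-v\|^2+\lambda_k\|u_0-v\|^2-c_1\|r\|^2+c_2\|s\|^2.\label{step2}
\end{align}
\end{lemma}

\begin{proof}
Let $g=F_i'(u)^*r$. For $0<t\le\bar\Omega$, condition \eqref{tcc} gives $\|u-tg-v\|^2\le\|u-v\|^2-tW$, where
\[
W=2\langle r,r-s\rangle-2\eta\|r\|\|r-s\|-\bar\Omega L^2\|r\|^2 .
\]
The identity $2\langle r,r-s\rangle=\|r\|^2-\|s\|^2+\|r-s\|^2$ yields $W\ge(1-\zeta)\|r\|^2-\|s\|^2$. Also
\[
W\ge D\|r\|^2-4\|r\|\|s\|\ge\tfrac D2\|r\|^2-\tfrac8D\|s\|^2 .
\]
Hence $\omega_kW\ge c_1\|r\|^2-c_2\|s\|^2$, and $t=\omega_k$ gives \eqref{step1}. For $t=\omega_k/(1-\lambda_k)$ we have $u^+=(1-\lambda_k)(u-tg)+\lambda_ku_0$, and convexity gives \eqref{step2}.
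\end{proof}

Take exact data and $v=\hat u$ in \eqref{step2}. By induction, $\|u_k-\hat u\|\le\|u_0-\hat u\|<R$ on every path. Moreover,
\[
\E\|u_{k+1}-\hat u\|^2\le\E\|u_k-\hat u\|^2+R^2\lambda_k-\frac{c_1}{P}f_k .
\]
It follows that
\begin{equation}\label{summable}
\sum_kf_k<\infty\qquad\text{and}\qquad\lim_{k\to\infty}\E\|u_k-\hat u\|^2\ \text{ exists}.
\end{equation}
The next lemma says that one small residual controls all later averages.

\begin{lemma}\label{lem:A1}
For every $A>c_2/c_1$ there is $C>0$ such that
\[
\sum_{k=j}^lf_k\le A(l-j+1)f_j+C\Bigl(\sum_{k=j}^l\lambda_k\Bigr)^2\qquad\text{for all }0\le j\le l .
\]
\end{lemma}

\begin{proof}
For $k\ge j$ let $x_k^2=\E\|u_k-u_j\|^2$ and $\tilde x_k^2=\E\|\tilde u_k-u_j\|^2$, where $\tilde u_k=u_{k+1}+\lambda_k(u_k-u_0)$. Since $i_k$ is independent of $(u_j,u_k)$, inequality \eqref{step1} with $v=u_j$ gives
\[
\tilde x_k^2\le x_k^2-\frac{c_1}{P}f_k+\frac{c_2}{P}f_j .
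\]
Furthermore, $x_{k+1}^2-\tilde x_k^2\le2x_{k+1}(x_{k+1}-\tilde x_k)\le4R\lambda_kx_{k+1}$. Put $X=\max_{j\le k\le l+1}x_k$, $\Lambda=\sum_{k=j}^l\lambda_k$ and $S=c_2(l-j+1)f_j/P$. As $x_j=0$, summation gives
\[
x_{m+1}^2+\frac{c_1}{P}\sum_{k=j}^mf_k\le S+4R\Lambda X,\qquad j\le m\le l .
\]
In particular $X^2\le S+4R\Lambda X$, so $X\le\sqrt S+4R\Lambda$. The right-hand side above is therefore at most $(1+\varepsilon)S+C_\varepsilon\Lambda^2$ for any $\varepsilon>0$. Take $m=l$ and $1+\varepsilon=Ac_1/c_2$.
\end{proof}

This improves \eqref{summable} to a weak reverse H\"older inequality. For $n\ge1$ and $N=2^n$, write
\[
s_n=\sum_{N/2\le k<2N}f_k,\qquad\Lambda_n=\sum_{N/2\le k<2N}\lambda_k .
\]
Both sequences are summable.

\begin{lemma}\label{lem:RH}
Let $\theta\in(\theta_+,1)$ and $q=1/\theta-1$. There is $C>0$ such that, for all $N=2^n\ge2$ and $t>0$,
\begin{equation}\label{RH}
\sum_{N\le k<2N}(f_k-t)_+\le s_n\Bigl(\frac{2s_n}{Nt}\Bigr)^{q}+C\Lambda_n^2 .
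\end{equation}
\end{lemma}

\begin{proof}
Put $A=1+1/(2q)$. The condition $\theta>\theta_+$ is equivalent to $A>c_2/c_1$. Let $t_0=2s_n/N$. The claim is obvious if $s_n=0$ or $t\le t_0$, so let $t\ge t_0>0$. Choose $j_0\in[N/2,N)$ with $f_{j_0}\le t_0$, and set
\[
H(t)=\sum_{j_0\le k<2N}(f_k-t)_+,\qquad\nu(t)=\bigl|\{j_0\le k<2N:f_k>t\}\bigr| .
\]
Split the indices counted by $\nu(t)$ into maximal runs $\{j+1,\dots,j+m\}$. For each run, $j\ge j_0$ and $f_j\le t$. Lemma~\ref{lem:A1} gives
\[
\sum_{k=j+1}^{j+m}(f_k-t)-C\Bigl(\sum_{k=j}^{j+m}\lambda_k\Bigr)^2\le\bigl(A(m+1)-1\bigr)t-mt=(A-1)(m+1)t\le\frac{mt}{q}.
\]
The intervals $[j,j+m]$ are disjoint, so $H(t)-C\Lambda_n^2\le t\nu(t)/q$. The function $H$ is continuous and piecewise linear with $H'=-\nu$. Hence $t^q(H(t)-C\Lambda_n^2)$ is nonincreasing on $[t_0,\infty)$. Since $H(t_0)\le s_n$, this proves \eqref{RH}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

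\subsection{Exact data}
We first record a rate for the last residual.

\begin{cor}\label{cor:upper}
If $\lambda_k=O(k^{-3/2})$, then $f_k=O(k^{\theta-1})$ for every $\theta\in(\theta_+,1)$.
\end{cor}

\begin{proof}
Here $\Lambda_n^2=O(1/N)$. Take $t=N^{\theta-1}$ in \eqref{RH} and note that $(Nt)^{-q}=t$.
\end{proof}

Convergence of the iterates follows from the argument of \cite{HNS}, as in \cite{BMG,JZZ}. We include the short proof, since our assumptions are stated differently and the limit may be random.

\begin{lemma}\label{lem:exact}
There is a random element $u_\infty$, almost surely in $\mathcal S$, with $\E\|u_k-u_\infty\|^2\to0$.
\end{lemma}

\begin{proof}
Let $e_k=u_k-\hat u$. The positive sequence $f_k+2^{-k}$ tends to zero, so there are infinitely many $l$ with $f_l\le f_k+2^{-k}$ for all $k\le l$. Fix such an $l$. Writing $e_l=(u_l-u_k)+e_k$ and using \eqref{tcc}, we get $\|F_i'(u_k)e_l\|\le2\|r_l\|+4\|r_k\|$. Therefore
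\[
|\langle u_{k+1}-u_k,e_l\rangle|\le\Omega\bigl(5\|r_k\|^2+\|r_l\|^2\bigr)+2R^2\lambda_k .
\]
For $j<l$, the identity $\|u_j-u_l\|^2=\|e_j\|^2-\|e_l\|^2+2\langle u_l-u_j,e_l\rangle$ now gives
\[
\E\|u_j-u_l\|^2\le\E\|e_j\|^2-\E\|e_l\|^2+2\sum_{k\ge j}\bigl(\Omega(6f_k+2^{-k})+2R^2\lambda_k\bigr).
\]
By \eqref{summable}, the right-hand side tends to zero as $j\to\infty$, uniformly in these $l$. Comparing two iterates with a common $u_l$ shows that $(u_k)$ is Cauchy in mean square. Its limit satisfies $\|u_\infty-\hat u\|\le\|u_0-\hat u\|<R$. Along a subsequence, $u_k\to u_\infty$ and $r_k\to0$ almost surely. Thus $u_\infty\in\mathcal S$.
\end{proof}

\subsection{Regularization property}

\begin{lemma}\label{lem:reduction}
If $\liminf_{k\in K,\,k\to\infty}kf_k=0$, then $K$ is regularizing.
\end{lemma}

\begin{proof}
Fix $m$. There are finitely many paths of length $m$, and the exact iterates lie in the open ball $B$. By continuity, $k_\infty>m$ for small $\delta$, and $u_k^\delta\to u_k$ for $k\le m$, uniformly over the paths. Since $m$ is arbitrary,
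\[
\limsup_{\delta\to0}\E\Psi(k_*,y^\delta)\le\inf_{k\in K}(k+a)f_k=0 .
\]
Assumption~\ref{ass:noise} then gives $\delta^2\,\E k_*\to0$.

On the event $\{k_*\ge m\}$ we apply \eqref{step2} pathwise with $v=u_\infty$. Here $\|s\|\le\delta$, so
\[
\|u_{k_*}^\delta-u_\infty\|^2\le\|u_m^\delta-u_\infty\|^2+4R^2\sum_{k\ge m}\lambda_k+c_2k_*\delta^2 .
\]
The exact iterates with $k<m$ take finitely many values, so they satisfy $\dist(u_k,\mathcal S)^2\le C_m\|r_k\|^2$ for some constant $C_m$. On $\{k_*<m\}$ we therefore have
\[
\dist(u_{k_*}^\delta,\mathcal S)^2\le C_m\Psi(k_*,y^\delta)+o(1)\qquad(\delta\to0),
\]
uniformly over the paths. Altogether,
\[
\limsup_{\delta\to0}\E\bigl[\dist(u_{k_*}^\delta,\mathcal S)^2\bigr]\le\E\|u_m-u_\infty\|^2+4R^2\sum_{k\ge m}\lambda_k .
\]
Let $m\to\infty$ and use Lemma~\ref{lem:exact}.
\end{proof}

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{ass:F} hold and let $\theta\in(\theta_+,1)$. Suppose that $\theta\ge\frac12$, or that $\lambda_k=O(k^{-1-\varepsilon})$ for some $\varepsilon>0$. If $\sum_nd_n^\theta=\infty$, then $K$ is regularizing.
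\end{theorem}

\begin{proof}
Suppose not. By Lemma~\ref{lem:reduction}, there is $c>0$ with $kf_k\ge4c$ for all large $k\in K$. For large $N=2^n$ we then have $f_k\ge2c/N$ on $K\cap[N,2N)$. Inequality \eqref{RH} with $t=c/N$ gives
\[
c\,d_n\le(2/c)^qs_n^{1/\theta}+C\Lambda_n^2 .
\]
Hence $d_n^\theta\le C'(s_n+\Lambda_n^{2\theta})$. Under either hypothesis the right-hand side is summable, which is a contradiction.
\end{proof}

\section{Counterexamples and Discussion}\label{sec:counter}
For $0<\eta<1$ define
\begin{equation}\label{thetaminus}
G=\frac{\omega\eta}{80\,\Omega(1-\eta)},\qquad\gamma=\frac{G^2}{1+8G},\qquad\Gamma=\frac{16}{1-\eta},\qquad\theta_-(\eta)=\frac{\log(1+\gamma)}{\log\Gamma}.
\end{equation}
The function $\theta_-$ is continuous with values in $(0,1)$. As $\eta\to1$, both $\gamma$ and $\Gamma$ are of order $(1-\eta)^{-1}$, so
\begin{equation}\label{limit}
\lim_{\eta\to1}\theta_-(\eta)=1 .
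\end{equation}
In Subsections~\ref{ss:lin} and~\ref{ss:nonlin} we fix $0<\eta_0<\eta<1$. There $G,\gamma,\Gamma$ and $\theta_0:=\theta_-(\eta_0)$ are evaluated at $\eta_0$, and the constants $c,C>0$ depend only on $\eta_0,\eta,\omega,\Omega$.

\subsection{A linear iteration with relative errors}\label{ss:lin}
A \emph{mode} with singular value $\sigma>0$ and control $(v_k)$ is a real sequence satisfying
\begin{equation}\label{mode}
z_{k+1}=z_k-\omega_k\sigma^2(z_k-v_k)-\lambda_k(z_k-z_0),\qquad k\ge0 .
\end{equation}
For a finite family of modes, we collect the values and controls in Euclidean vectors $\bz_k,\bv_k$, and the singular values in a diagonal matrix $\Sigma$. Without controls, $\bz_k$ is the residual of the damped Landweber iteration for $\Sigma u=0$. Nonlinearity will allow us to use controls with $\|\bv_k\|\le\eta_0\|\bz_k\|$.

A large residual thus permits large controls, and these can produce a still larger residual on a smaller set of times. The next lemma is one round of this amplification. A \emph{dyadic interval} is a set $[m2^p,(m+1)2^p)\cap\mathbb Z$ with $m\in\mathbb Z$ and $p\in\mathbb N_0$. For a power of two $\ell\ge4$, an \emph{$\ell$-set} is a nonempty finite union of dyadic intervals of length $\ell$.

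\begin{lemma}\label{lem:amp}
Every $\ell$-set $E$ is contained in an $\ell$-set $E'$ with the following properties.
\begin{itemize}
\item[(i)] $|E'|\le\Gamma|E|$, and each point of $E'$ is within distance $\Gamma|E|$ of $E$.
\item[(ii)] Suppose that $E'\subset\mathbb N_0$ and $\sum_{k\in E'}\lambda_k\le\frac14$, and let $b>0$. Then there is a finite family of modes with $\bz_0=0$ and $\|\Sigma\|^2\le C/\ell$, whose controls vanish outside $E'\setminus E$, such that
\[
\|\bv_k\|^2\le\eta_0^2\bigl(\|\bz_k\|^2+b\bigr)\quad\text{for all }k,\qquad\|\bz_k\|^2\ge\gamma b\quad\text{for }k\in E .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the set $E'$.} Let $\tau=(1-\eta_0)/4$. For a dyadic interval $Q$, let $Q^-$ be its left neighbour of the same length, and let $Q^*=Q^-\cup Q$. Call $Q$ heavy if $|Q|\ge\ell$ and $|E\cap Q^*|>\tau|Q|$. There are finitely many heavy intervals, and those that make up $E$ are heavy. So the maximal heavy intervals form a finite disjoint family $\mathcal Q$ covering $E$. The dyadic parent $\hat Q$ of $Q\in\mathcal Q$ is not heavy, and $\hat Q^*\supset Q^*$. Hence
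\begin{equation}\label{CZ}
\tau|Q|<|E\cap Q^*|\le2\tau|Q|,\qquad Q\in\mathcal Q .
\end{equation}
Let $E'=\bigcup_{Q\in\mathcal Q}Q^*$. A minimal subfamily of the intervals $Q^*$ with the same union covers no point more than twice. Summing \eqref{CZ} over it gives $|E'|\le4|E|/\tau=\Gamma|E|$. Each $Q^*$ meets $E$ and has length at most $|E'|$. This proves (i).

\emph{Step 2: disjoint sets.} We choose pairwise disjoint sets $S_Q\subset Q^-\setminus E$ with $|S_Q|=|Q|/4$, treating the $Q\in\mathcal Q$ in order of increasing length. Suppose that a set $S_{Q_1}$ chosen earlier meets $Q^-$. Then $Q_1^-\subset Q^-$, so $Q_1\subset Q^*$. Since $Q_1$ and $Q$ are disjoint, $Q_1\subset Q^-$. The earlier sets therefore occupy at most $|Q|/4$ points of $Q^-$. By \eqref{CZ}, the set $E$ occupies at most $|Q|/2$. So $S_Q$ can be chosen.

\emph{Step 3: the modes.} By scaling, we may assume $b=1$. To each $Q\in\mathcal Q$ assign the mode with $z_0=0$ and
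\[
\Omega\sigma^2=\frac1{10(1-\eta_0)|Q|},\qquad
v_k=\begin{cases}\eta_0\sqrt{z_k^2+1},&k\in S_Q,\\ \eta_0z_k,&k\in Q^*\setminus(E\cup S_Q),\\ 0,&\text{otherwise.}\end{cases}
\]
The bound on $\|\bv_k\|$ holds because the $S_Q$ are disjoint.

The mode assigned to $Q$ vanishes up to time $\min Q^*$. For $j\in Q^*$ it satisfies
\[
z_{j+1}=(1-\mu_j)z_j+\mathbf 1_{S_Q}(j)\,\omega_j\sigma^2\eta_0\Bigl(\sqrt{z_j^2+1}-z_j\Bigr),
\]
where $\mu_j=\lambda_j+\omega_j\sigma^2\bigl(1-\eta_0+\eta_0\mathbf 1_E(j)\bigr)$. By \eqref{CZ},
\[
\sum_{j\in Q^*}\mu_j\le\tfrac14+\Omega\sigma^2\bigl(2(1-\eta_0)+2\tau\bigr)|Q|=\tfrac14+\tfrac15+\tfrac1{20}=\tfrac12 .
\]
Thus $z_j\ge0$ on $Q^*$, and the product of the factors $1-\mu_j$ over any subset of $Q^*$ is at least $\frac12$. Fix $k\in Q$. For $j\in S_Q$ we obtain $z_j\le2z_k$, and hence
\[
\sqrt{z_j^2+1}-z_j\ge\frac1{2z_j+1}\ge\frac1{4z_k+1}.
\]
Adding the contributions of all $j\in S_Q$ gives
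\[
z_k\ge\frac12\cdot\frac{|Q|}4\cdot\frac{\omega\sigma^2\eta_0}{4z_k+1}=\frac G{4z_k+1}.
\]
Therefore $z_k\ge2G/(1+\sqrt{1+16G})$, which implies $z_k^2\ge\gamma$. Since $\mathcal Q$ covers $E$, this proves (ii).
\end{proof}

\begin{lemma}\label{lem:block}
Let $4\le\ell\le N$ be powers of two with $\sum_{k\ge N/2}\lambda_k\le\frac14$. Let $J\subset[N,2N)$ be a nonempty set of integers, and let $w>0$. There is a finite family of modes such that
\begin{itemize}
\item[(i)] $\|\Sigma\|^2\le C/\ell$ and $\|\Sigma^{-1}\bz_0\|^2=32\,\Omega w$;
\item[(ii)] the points $0,\bz_0,\dots,\bz_{2N-1}$ have mutual distances at least $\Delta:=\dfrac{\omega\eta_0}{\Omega\ell}\sqrt{w/N}$;
\item[(iii)] $\|\bv_k\|\le\eta_0\|\bz_k\|$ for $0\le k<2N$;
\item[(iv)] $N\|\bz_k\|^2\ge c\,w\,(\ell|J|/N)^{-\theta_0}$ for $k\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $b=w/N$. The family has three parts.

The first part is one uncontrolled mode with $\Omega\sigma^2=1/(4N)$ and $z_0=\sqrt{8b}$. By \eqref{mode} and induction, $0\le z_k\le z_0$ and $z_{k+1}\ge z_k-z_0/(4N)$. Hence $z_k^2\ge2b$ for $k<2N$. All other modes will start at zero, which gives the equality in (i).

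The second part has one mode for each $0\le m<2N$, with $\Omega\sigma^2=1/\ell$. Its control is $\eta_0\sqrt b$ at time $m$ and zero otherwise. This mode vanishes up to time $m$ and is at least $\Delta$ at time $m+1$. For $j<k<2N$, the mode with $m=k-1$ therefore gives $\|\bz_k-\bz_j\|\ge\Delta$. Also $\|\bz_k\|\ge\sqrt{2b}\ge\Delta$. This proves (ii).

For the third part, let $E_0$ be the union of the dyadic intervals of length $\ell$ that meet $J$. Then $E_0\subset[N,2N)$ and $|E_0|\le\ell|J|$. Define $E_m=E_{m-1}'$ by Lemma~\ref{lem:amp}. Let $M$ be the largest nonnegative integer with $\Gamma^M|E_0|\le N/4$, and let $M=0$ if there is none. Every point of $E_M$ is within distance $\sum_{m=1}^M\Gamma^m|E_0|\le N/2$ of $E_0$, so $E_M\subset[N/2,\infty)$. Put
\[
b_m=(1+\gamma)^{M-m}b,\qquad0\le m\le M .
\]
For $1\le m\le M$, let \emph{layer $m$} be the family that Lemma~\ref{lem:amp}(ii) provides for the set $E_{m-1}$ and the number $b_m$. The third part consists of these layers. All three parts satisfy the bound on $\Sigma$ in (i).

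On $E_{m-1}$, layer $m$ has squared norm at least $\gamma b_m=b_{m-1}-b_m$. Consequently, at a time $k\in E_m$ with $k<2N$, the first part and the layers $m+1,\dots,M$ together have squared norm at least
\begin{equation}\label{budget}
2b+(b_m-b_M)=b+b_m .
\end{equation}
If $k\in E_m\setminus E_{m-1}$ with $1\le m\le M$, then only layer $m$ and one mode of the second part are controlled. Writing $\bz_k^{(m)}$ for layer $m$, we get from \eqref{budget}
\[
\|\bv_k\|^2\le\eta_0^2\bigl(\|\bz_k^{(m)}\|^2+b_m+b\bigr)\le\eta_0^2\|\bz_k\|^2 .
\]
At all other times $k<2N$ we have $\|\bv_k\|^2=\eta_0^2b\le\eta_0^2\|\bz_k\|^2$. This proves (iii). Finally, on $E_0$ we have $\|\bz_k\|^2\ge b_0=\Gamma^{M\theta_0}b$. Since $\Gamma^{M+1}\ell|J|>N/4$, this gives (iv).
\end{proof}

\subsection{The nonlinear operators}\label{ss:nonlin}
We now produce the controls by changing the derivative of a linear map near the points of the trajectory. It is essential that the cone constant can be kept arbitrarily close to $\eta_0$.

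\begin{lemma}\label{lem:interp}
Let $0,\bz_0,\dots,\bz_m$ be points of a Euclidean space $V$ with mutual distances at least $\Delta>0$, and let $\|\bv_k\|\le\eta_0\|\bz_k\|$. There is a smooth map $\Phi:V\to V$ that satisfies \eqref{tcc} on $V$ with constant $\eta$, such that
\[
\Phi(0)=0,\quad\Phi(\bz_k)=\bz_k,\quad\Phi'(\bz_k)^*\bz_k=\bz_k-\bv_k,\quad\|\Phi'-I\|\le\eta,\quad\|\Phi''\|\le C/\Delta .
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=(\eta-\eta_0)/5$. Choose a smooth nonincreasing $\phi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\frac12,\infty)$, and satisfies $|t\phi'(t)|\le\varepsilon$. A slowly varying cutoff in the variable $\log t$ has these properties. Put
\[
\psi(x)=\phi(\|x\|/\Delta)\,x,\qquad T_kh=-\frac{\langle\bv_k,h\rangle}{\|\bz_k\|^2}\,\bz_k,\qquad\Phi(x)=x+\sum_kT_k\psi(x-\bz_k).
\]
Then $\|T_k\|\le\eta_0$ and $T_k^*\bz_k=-\bv_k$. The $k$th summand and its derivatives vanish outside the open ball $B_k$ of radius $\Delta/2$ about $\bz_k$. These balls are disjoint and do not contain $0$. Moreover, $\|\psi'(x)-\phi(\|x\|/\Delta)I\|\le\varepsilon$ and $\|\psi''\|\le C/\Delta$, independently of the dimension. This proves everything except \eqref{tcc}.

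For $\|x\|\le\|x'\|$ we have
\[
\psi(x')-\psi(x)=\phi(\|x'\|/\Delta)(x'-x)+\bigl(\phi(\|x'\|/\Delta)-\phi(\|x\|/\Delta)\bigr)x .
\]
The last term vanishes if $x=0$. Otherwise its norm is at most $\varepsilon\|x\|\log(\|x'\|/\|x\|)\le\varepsilon\|x'-x\|$. So for any two points, $\psi(x')-\psi(x)$ equals $x'-x$ times the smaller of the two cutoff values, up to an error of at most $\varepsilon\|x'-x\|$.

Now let $x,x'\in V$ and $h=x'-x$. Choose $k$ with $x\in B_k$, or any $k$ if there is none. Let $t=\phi(\|x-\bz_k\|/\Delta)$ and $t'=\min\{t,\phi(\|x'-\bz_k\|/\Delta)\}$. At most one other summand contributes to $\Phi(x')-\Phi(x)$, and its smaller cutoff value is zero. Hence
\[
\|\Phi(x')-\Phi(x)-h-t'T_kh\|\le2\varepsilon\|h\|,\qquad\|\Phi'(x)h-h-tT_kh\|\le\varepsilon\|h\| .
\]
Since $0\le t'\le t\le1$ and $\eta_0+5\varepsilon=\eta$, we conclude that
\begin{align*}
\|\Phi(x')-\Phi(x)-\Phi'(x)h\|&\le\bigl((1-t')\eta_0+3\varepsilon\bigr)\|h\|\\
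&\le\eta\,(1-t'\eta_0-2\varepsilon)\|h\|\le\eta\,\|\Phi(x')-\Phi(x)\| .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:system}
Let $n$ range over the indices with $d_n>0$. Let $w_n>0$ be summable, let $\ell_n\le2^n$ be powers of two tending to infinity, and let $L>0$. There is a system satisfying Assumption~\ref{ass:F} with the following properties.
\begin{itemize}
\item[(i)] Each $F_i$ is injective, compact and continuously differentiable on all of $U$. It satisfies $\|F_i'\|\le L$ and \eqref{tcc} with constant $\eta$ on $U$.
\item[(ii)] On every path, $k\|r_k\|^2\ge c\,w_n(\ell_nd_n)^{-\theta_0}$ for all large $n$ and all $k\in K\cap[2^n,2^{n+1})$.
\item[(iii)] If $0<\alpha<1$ and $\ell_n^{\alpha-1}(2^n/w_n)^\alpha$ is bounded, then each $F_i'$ is $\alpha$-H\"older continuous.
\item[(iv)] If $w_n(\ell_nd_n)^{-\theta_0}\to\infty$, there are data satisfying Assumption~\ref{ass:noise} with $\varkappa=1$, and a number $\varepsilon_0>0$, such that $\dist(u_{k_*}^\delta,\mathcal S)\ge\varepsilon_0$ on every path and for all $0<\delta\le1$.
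\end{itemize}
\end{lemma}

\begin{proof}
We may decrease $L$ so that Assumption~\ref{ass:F}(iii) holds. For all $n\ge n_0$, with $n_0$ large, apply Lemma~\ref{lem:block} with $N=2^n$, $J=K\cap[N,2N)$, $\ell=\ell_n$ and $w=w_n$. Then apply Lemma~\ref{lem:interp} to $\bz_0,\dots,\bz_{2N-1}$. This gives a Euclidean space $V_n$, a map and an initial point,
\[
F^{(n)}(x)=\Phi(\Sigma x),\qquad u_0^{(n)}=\Sigma^{-1}\bz_0 .
\]
If $\Sigma x=\bz_k$, then $F^{(n)}(x)=\bz_k$ and $(F^{(n)})'(x)^*F^{(n)}(x)=\Sigma(\bz_k-\bv_k)$. By \eqref{mode} and induction, the damped Landweber iterates for $F^{(n)}(x)=0$ satisfy
\begin{equation}\label{traj}
F^{(n)}(u_k^{(n)})=\Sigma u_k^{(n)}=\bz_k\ne0,\qquad0\le k<2^{n+1}.
\end{equation}
The map $F^{(n)}$ is injective, vanishes at $0$, satisfies \eqref{tcc}, and has $\|(F^{(n)})'\|\le C\ell_n^{-1/2}$. We take $n_0$ so large that this bound is at most $L$.

Let $U=\bigoplus_nV_n$, $\tilde F=\bigoplus_nF^{(n)}$ and $u_0=(u_0^{(n)})_n$. Then $\|u_0\|^2=32\,\Omega\sum_{n\ge n_0}w_n<\infty$. Since $\ell_n\to\infty$, the finite truncations of $\tilde F$ converge uniformly on bounded sets, and their derivatives converge uniformly. So $\tilde F$ is compact and continuously differentiable. Squaring and summing over $n$ gives \eqref{tcc}. For all $i$ set
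\[
Y_i=U\times\mathbb R,\qquad F_i(u)=(\tilde F(u),0),\qquad y_i^\dagger=0,\qquad y_i^\delta=(0,\delta/\sqrt P).
\]
The only solution is $0$, and $B$ can be any open ball about $0$ that contains $u_0$. This proves (i). The iterates depend neither on the path nor on $\delta$, so $k_\infty=\infty$, and their components are the $u_k^{(n)}$. Thus (ii) follows from \eqref{traj} and Lemma~\ref{lem:block}(iv).

For (iii), observe that
\begin{align*}
\|(F^{(n)})'(x)-(F^{(n)})'(x')\|&\le C\|\Sigma\|\min\bigl\{1,\|\Sigma\|\|x-x'\|/\Delta\bigr\}\\
&\le C\bigl(\ell_n^{\alpha-1}(2^n/w_n)^\alpha\bigr)^{1/2}\|x-x'\|^\alpha ,
\end{align*}
and take the supremum over $n$.

For (iv), we have $\|F(u)-y^\delta\|^2=\|F(u)\|^2+\delta^2$ for every $u$. So Assumption~\ref{ass:noise} holds with $\varkappa=1$, and
\[
\Psi(k,y^\delta)=(k+a)\bigl(\|r_k\|^2+\delta^2\bigr).
\]
By (ii), this tends to infinity along $K$, uniformly in $\delta$. Its value at $\min K$ is bounded for $\delta\le1$. Hence $k_*\le\bar k$ for some $\bar k$ independent of $\delta\le1$. By \eqref{traj}, no $u_k$ is zero, and we take $\varepsilon_0=\min_{k\le\bar k}\|u_k\|$.
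\end{proof}

\subsection{The density criterion}

\begin{theorem}\label{thm:nec}
Let $0<\eta<1$ and $L>0$. If $\sum_nd_n^\theta<\infty$ for some $\theta\in(0,\theta_-(\eta))$, then there is a system satisfying Assumption~\ref{ass:F} and Lemma~\ref{lem:system}(i) for which $K$ is not regularizing. For suitable data the error stays bounded away from zero on every path.
\end{theorem}

\begin{proof}
Choose $\eta_0<\eta$ with $\theta<\theta_0=\theta_-(\eta_0)$. When $d_n>0$, put $w_n=d_n^\theta$, and let $\ell_n$ be the largest power of two not exceeding $d_n^{-(\theta_0-\theta)/(2\theta_0)}$. Since $2^{-n}\le d_n\to0$, we have $\ell_n\le2^n$ and $\ell_n\to\infty$. Moreover,
\[
w_n(\ell_nd_n)^{-\theta_0}\ge d_n^{-(\theta_0-\theta)/2}\to\infty .
\]
Lemma~\ref{lem:system}(iv) applies.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $P\ge1$, $a\ge1$ and sequences satisfying \eqref{param}. An infinite set $K\subset\mathbb N_0$ is regularizing for every system satisfying Assumption~\ref{ass:F} if and only if $\sum_nd_n^\theta=\infty$ for every $\theta\in(0,1)$.
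\end{theorem}

\begin{proof}
If all these series diverge, apply Theorem~\ref{thm:suff} to a given system with $\max\{\theta_+,\frac12\}<\theta<1$. If the series converges for some $\theta<1$, then \eqref{limit} provides $\eta<1$ with $\theta<\theta_-(\eta)$, and Theorem~\ref{thm:nec} applies.
\end{proof}

Suppose that the gap after each large checkpoint $k$ is of order $(\log k)^p$, where $p\ge0$. Then $d_n\asymp n^{-p}$, and the criterion holds exactly when $p\le1$. More generally, every $K$ with
\[
|K\cap[0,k]|=O\bigl(k/(\log k)^{1+\varepsilon}\bigr)
\]
for some $\varepsilon>0$ fails for some system, however its points are placed. The criterion is strictly weaker than $\sum_nd_n=\infty$, as gaps of order $\log k\,(\log\log k)^2$ show. If the cone constant is known to be small, a higher power of the logarithm is allowed.

\begin{cor}\label{cor:eta}
Let $\omega=\Omega$, let $\lambda_k=O(k^{-1-\varepsilon})$ for some $\varepsilon>0$, and let $0<\eta\le\frac12$. Consider the systems satisfying Assumption~\ref{ass:F} with this $\eta$ and with $\omega L^2\le\eta^2/2$. A set $K$ with $d_n\asymp n^{-p}$ is regularizing for all of them if $p\le1/(4\eta^2)$. It fails for one of them if $p>C_*/\eta^2$, where $C_*$ is an absolute constant.
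\end{cor}

\begin{proof}
In \eqref{c12} we have $\zeta\le2\eta^2$ and $\theta_+=2\zeta/(1+\zeta)<4\eta^2\le1$. Theorem~\ref{thm:suff} with $\theta\in(\theta_+,4\eta^2)$ gives the first claim. In \eqref{thetaminus} we have $\eta/80\le G\le1/80$ and $\Gamma\le32$. Hence $\theta_-(\eta)\ge\eta^2/C_*$, and Theorem~\ref{thm:nec} gives the second claim.
\end{proof}

The same construction limits Corollary~\ref{cor:upper}.

\begin{cor}\label{cor:lower}
For $0<\eta<1$ and $0<\theta<\theta_-(\eta)$, there is a system satisfying Assumption~\ref{ass:F} with this $\eta$ for which $\limsup_{k\to\infty}k^{1-\theta}f_k=\infty$.
\end{cor}

\begin{proof}
Choose $\eta_0<\eta$ with $\theta_0>\theta$. Apply Lemma~\ref{lem:system}(ii) with $K=\{2^n:n\ge1\}$, $w_n=n^{-2}$ and $\ell_n=2^{\lceil\sqrt n\rceil}$.
\end{proof}

\begin{rema}\label{rem:random}
In Theorem~\ref{thm:main} the checkpoints are fixed before the system is chosen, and this order matters. Suppose instead that one checkpoint $k_n$ is drawn uniformly from each interval $[2^n,2^{n+1})$, independently of the iteration. The expectation of $\sum_nk_nf_{k_n}$ is at most $2\sum_kf_k<\infty$. By Lemma~\ref{lem:reduction}, for each given system almost every such set is regularizing. It uses only about $\log_2k$ evaluations up to step $k$.
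\end{rema}

\subsection{H\"older continuous derivatives}
Smoothness of the derivative restricts how quickly a single equation can amplify its residual. The construction above attains the resulting exponent.

\begin{theorem}\label{thm:holder}
Let $0<\alpha\le\frac12$ and $\beta_\alpha=\alpha/(1-\alpha)$.
\begin{itemize}
\item[(i)] Let $P\ge1$ and $\alpha<\frac12$, and suppose that $d_n=O(2^{-\beta n})$ for some $\beta>\beta_\alpha$. For every $\eta\in(0,1)$ there is a system satisfying Assumption~\ref{ass:F} with this $\eta$ and with $\alpha$-H\"older derivatives, for which $K$ is not regularizing.
\item[(ii)] Let $P=1$ and $\lambda_k=o(1/k)$. Suppose that the gap after each $k\in K$ is $O(k^{\beta_\alpha})$, or that $\alpha=\frac12$ and $K$ is any infinite set. Then $K$ is regularizing for every equation satisfying Assumption~\ref{ass:F} whose derivative is $\alpha$-H\"older on $B$.
\end{itemize}
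\end{theorem}

\begin{proof}
(i) Since $K$ is infinite, $\beta\le1$. Choose $\beta'\in(\beta_\alpha,\beta)$, $\eta_0=\eta/2$, $w_n=(n+1)^{-2}$ and $\ell_n=2^{\lceil\beta'n\rceil}$. The hypothesis of Lemma~\ref{lem:system}(iii) holds because $\beta'(1-\alpha)>\alpha$. That of Lemma~\ref{lem:system}(iv) holds because $\beta'<\beta$.

(ii) Here $f_k=\|r_k\|^2$, and constants may depend on the equation. Let $H_\alpha$ be the H\"older constant of $F'$, and let $h=u_{k+1}-u_k$. From $\omega_kF'(u_k)^*r_k=-h-\lambda_k(u_k-u_0)$ we get
\begin{align*}
f_{k+1}-f_k&\le2\langle F'(u_k)^*r_k,h\rangle+2H_\alpha\|r_k\|\|h\|^{1+\alpha}+L^2\|h\|^2\\
&\le-\Bigl(\frac2\Omega-L^2\Bigr)\|h\|^2+\frac{4R}\omega\lambda_k\|h\|+2H_\alpha\|r_k\|\|h\|^{1+\alpha}.
\end{align*}
Since $\Omega L^2<2$, Young's inequality gives
\begin{equation}\label{almostmono}
f_{k+1}\le f_k+Cf_k^{1+\beta_\alpha}+C\lambda_k^2 .
\end{equation}
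Under either hypothesis on $K$, there are $C_0>0$ and infinitely many $N=2^n$ such that $K$ meets $[j,j+C_0N^{\beta_\alpha}]$ for every $j\in[N/2,N)$. For $\alpha=\frac12$, take $C_0=2$ and any $n\ge1$ with $d_n>0$.

For such $N$, choose $j\in[N/2,N)$ with $f_j\le2s_n/N$, and put
\[
\varepsilon_n=2s_n+CN\sum_{k\ge N/2}\lambda_k^2 .
\]
Then $\varepsilon_n\to0$. We claim that, for large $n$, $f_k\le2\varepsilon_n/N$ whenever $j\le k\le j+C_0N^{\beta_\alpha}$. Indeed, if this holds for the indices from $j$ to $k-1$, then \eqref{almostmono} gives
\[
f_k\le\frac{\varepsilon_n}N+CC_0N^{\beta_\alpha}\Bigl(\frac{2\varepsilon_n}N\Bigr)^{1+\beta_\alpha}\le\frac{\varepsilon_n}N\bigl(1+4CC_0\,\varepsilon_n^{\beta_\alpha}\bigr)\le\frac{2\varepsilon_n}N .
\]
Thus some $k\in K$ with $k\ge N/2$ satisfies $kf_k\le2(1+C_0)\varepsilon_n$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

For example, take $P=1$ and $\lambda_k=o(1/k)$. Checking at the squares is safe for the whole $\alpha$-H\"older class exactly when $\alpha\ge\frac13$. Checking at the powers of two is safe exactly when $\alpha\ge\frac12$.

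\section{Conclusion}\label{sec:concl}
Under Assumptions~\ref{ass:F} and~\ref{ass:noise}, condition \eqref{criterion} characterizes the prescribed checkpoint sets on which the Hanke--Raus rule converges for all systems. A saving of a factor $\log k$ in the number of residual evaluations can be sustained, and a saving of $(\log k)^{1+\varepsilon}$ cannot. Much larger savings are possible with random checkpoints or, for a single equation, with a smoother derivative.

The counterexamples are worst-case constructions. They are tailored to the checkpoints and the parameters, their equations are identical, and their noise is orthogonal to the range of $F$. They show that nonlinearity alone causes the failure. They make no claim about typical noise or about checkpoints chosen during the run.

Two questions remain open. For a fixed $\eta$, Corollary~\ref{cor:eta} determines the critical power of the logarithm only up to a constant factor. Also, Theorem~\ref{thm:holder}(ii) is proved only for $P=1$, and we do not know whether it extends to $P\ge2$.

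\begin{thebibliography}{99}

\bibitem{ASSK} A.~Attia, M.~Schliserman, U.~Sherman and T.~Koren, \emph{Fast last-iterate convergence of SGD in the smooth interpolation regime}, arXiv:2507.11274.

\bibitem{BMG} H.~Bajpai, G.~Mittal and A.~K.~Giri, \emph{Hanke--Raus heuristic rule for iteratively regularized stochastic gradient descent}, arXiv:2412.02397.

\bibitem{Bak} A.~B.~Bakushinskii, \emph{Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion}, USSR Comput. Math. Math. Phys. 24 (1984), 181--182.

\bibitem{GJ} R.~Gu and Q.~Jin, \emph{On a posteriori stopping rules of adaptive stochastic heavy ball method for ill-posed problems}, arXiv:2605.13144.

\bibitem{HNS} M.~Hanke, A.~Neubauer and O.~Scherzer, \emph{A convergence analysis of the Landweber iteration for nonlinear ill-posed problems}, Numer. Math. 72 (1995), 21--37.

\bibitem{HR} M.~Hanke and T.~Raus, \emph{A general heuristic for choosing the regularization parameter in ill-posed problems}, SIAM J. Sci. Comput. 17 (1996), 956--972.

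\bibitem{HLPR} N.~J.~A.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa, \emph{Tight analyses for non-smooth stochastic gradient descent}, Proc. COLT, 2019.

\bibitem{HJLZ} J.~Huang, Q.~Jin, X.~Lu and L.~Zhang, \emph{On early stopping of stochastic mirror descent method for ill-posed inverse problems}, Numer. Math. 157 (2025).

\bibitem{HSKR} S.~Hubmer, E.~Sherina, S.~Kindermann and K.~Raik, \emph{A numerical comparison of some heuristic stopping rules for nonlinear Landweber iteration}, Electron. Trans. Numer. Anal. 57 (2022), 216--241.

\bibitem{JJ} T.~Jahn and B.~Jin, \emph{On the discrepancy principle for stochastic gradient descent}, Inverse Problems 36 (2020), 095009; arXiv:2004.14625.

\bibitem{JZZ} B.~Jin, Z.~Zhou and J.~Zou, \emph{On the convergence of stochastic gradient descent for nonlinear ill-posed problems}, SIAM J. Optim. 30 (2020), 1421--1450.

\bibitem{LN} A.~K.~Lerner and F.~Nazarov, \emph{Intuitive dyadic calculus: the basics}, Expo. Math. 37 (2019), 225--265.

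\bibitem{Muc} B.~Muckenhoupt, \emph{Weighted norm inequalities for the Hardy maximal function}, Trans. Amer. Math. Soc. 165 (1972), 207--226.

\bibitem{Real} R.~R.~Real, \emph{Hanke--Raus rule for Landweber iteration in Banach spaces}, Numer. Math. 156 (2024), 345--373.

\bibitem{RSW} R.~R.~Real, S.~Schwab and F.~Werner, \emph{A batched discrepancy principle for stochastic Landweber--Kaczmarz iteration and its application to EIT}, arXiv:2611.24333.

\bibitem{Saw} E.~Sawyer, \emph{Weighted inequalities for the one-sided Hardy--Littlewood maximal functions}, Trans. Amer. Math. Soc. 297 (1986), 53--61.

\bibitem{Sch} O.~Scherzer, \emph{A modified Landweber iteration for solving parameter estimation problems}, Appl. Math. Optim. 38 (1998), 45--68.

\bibitem{SZ} O.~Shamir and T.~Zhang, \emph{Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes}, Proc. ICML, 2013.

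\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. 161 (2017), 307--345.

\end{thebibliography}

\end{document}
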